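# Large Random Turing Programs with a Constant Halting Rate Are Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A Turing Program is a scratchpad that lists the successive configurations of a Turing machine. Hou et al. found that transformers length generalize on the steps of random machines, read this as evidence about arbitrary algorithms, and left open whether random machines are representative. We determine what a random one-tape machine can compute when the alphabet is fixed, each table entry halts with a fixed probability $p>0$, and the number $k$ of states grows. With probability tending to one, every loop-free run, from every initial tape, visits each cell $O(\log k)$ times. Such a machine recognizes a regular language, and it is not universal even on ultimately periodic tapes. Its behavior on inputs of length $\mathrm{poly}(k)$ determines its behavior at all lengths, whereas no computable length suffices in the worst case. The proof is an isoperimetric inequality for space-time diagrams, modeled on the theory of random groups. We also give a different ensemble, with enough states, a growing alphabet and a bias toward copying, in which almost every machine is universal over a suitable background symbol.

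## 1 Introduction

A model that has learned an algorithm should be able to run it on inputs longer than its training examples. Hou et al. [1] proposed a general route to such *length generalization*: train a transformer on *Turing Programs*, scratchpads in which each line is the next configuration of a Turing machine. To test the generality of the method, they drew transition tables at random. Transformers learned to predict one step of these machines on tapes two to three times longer than those used in training. The authors noted that this is an average-case test, and that worst-case programs might behave differently.

How much such a test tells us depends on what a random machine can compute. If a typical machine were universal, executing it on all tapes would amount to executing every algorithm. The frequency of universality is an old question; Wolfram [2, p. 1126] remarks that he knows no way to estimate it. The difficulty is that universality concerns all inputs, and these may be designed after the table has been drawn.

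We answer the question for one-tape machines with a fixed alphabet, many states and a *constant halting rate*, meaning that each table entry halts with a fixed probability $p>0$. Almost every such machine has only the power of a finite automaton, however small $p$ is.

| | Almost every machine | Worst case |
|---|---|---|
| Visits to one cell before halting | $O(\log k)$ | unbounded |
| Language accepted | regular | may be undecidable |
| Halting on ultimately periodic tapes | decidable | may be undecidable |
| Training length that determines all lengths | $\mathrm{poly}(k)$ | no computable bound |

*Table 1: Machines with $k\to\infty$ states, for a fixed alphabet and a fixed halting rate.*

The halting rate does not simply cut all computations short. With $m$ symbols, the expected number of right-moving cycles of length $n\ll\sqrt k$ in the table is about $(m(1-p)/2)^n/n$. Each of them carries the head across arbitrarily long periodic inputs. The theorem says that no input can assemble these motions into a computation that passes over a cell many times.

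The paper makes three contributions.

- In Section 3, for a fixed alphabet and halting rate, we bound all loop-free runs of almost every machine at once. We deduce that the machine recognizes a regular language and is not universal.
- In Section 4, in the same regime, we show that the training length needed by an idealized learner is polynomial for almost every machine. In the worst case it has no computable bound.
- In Section 5, we show that universality becomes typical, over a suitable background symbol, in an ensemble with enough states, a growing alphabet and a bias toward copying.

## Related work

**Length generalization.** Huang et al. [3] characterize tasks on which an idealized transformer learner generalizes. Kraus et al. [4] use that framework to show that finite-alphabet scratchpads face a barrier, which a growing vocabulary overcomes. Chen, Ma and Li [5] define the training length needed to identify a function, and relate its computability to the equivalence problem. Yang et al. [6] study such bounds for transformers. These are worst-case results. We study the training length for a typical machine.

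**Random machines.** The closest earlier result is due to Hamkins and Miasnikov [7]. For machines with one halting state and a one-way tape, they show that on any *fixed* input the head almost always falls off the tape. Our theorem needs many more halting entries than theirs, but it covers all inputs simultaneously and allows a two-way tape. Trakhtenbrot and Barzdin [8] showed that random finite automata are determined by short inputs. Boyer and Theyssier [9] proved that universality has density one in some symmetric families of cellular automata, and Section 5 is in that spirit. Random programs for a fixed universal machine have been used as training data [10, 11]. That is a different distribution, to which our theorem does not apply.

**Crossing sequences and random groups.** The passage from bounded crossing sequences to regular languages is classical [12]. Our main estimate is an analogue of Gromov's theorem that random groups of density below $1/2$ satisfy a linear isoperimetric inequality [13]. The idea of sorting repeated relators by multiplicity comes from Ollivier's proof of that theorem [14]. In our setting each tile saves only the constant factor $1-p$, and periodic diagrams that violate the inequality do exist. Both points need new arguments.

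## 2 Setting

### 2.1 Random Turing machines

A machine has states $Q=\{1,\dots,k\}$, an alphabet $\Sigma$ of $m\ge2$ symbols including a blank, and one two-way infinite tape. An *entry* of its table is a pair $(q,a)\in Q\times\Sigma$.

**Definition 2.1.** In a *random machine with halting rate* $p\in(0,1)$, the entries are independent. Each is *final* with probability $p$. Otherwise it specifies a written symbol, a move and a next state, drawn uniformly from $\Sigma\times\{-1,+1\}\times Q$. The machine halts when it reaches a final entry. Final entries are marked accepting or rejecting by any rule.

This is the distribution obtained by drawing uniform triples, as in [1], when a fraction $p$ of all states is final. We say *with high probability* (w.h.p.) for probability $1-o(1)$ as $k\to\infty$ with $m$ and $p$ fixed.

### 2.2 Runs

A *step* executes a non-final entry, and is a *visit* to the cell under the head. A *run* is a finite sequence of consecutive steps from an arbitrary configuration. The state, the head position and the entire tape are unrestricted. A run is *loop-free* if no configuration occurs twice in it. In particular, the run of every halting computation is loop-free.

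The *crossing sequence* at the boundary between two adjacent cells lists the states entered by the steps that move the head across that boundary.

### 2.3 Turing Programs and languages

On input $x\in\Sigma^*$, the machine starts in state $1$ on the first cell of $x$, with blanks elsewhere. Its Turing Program lists the successive configurations and the instructions applied to them.

For a set $F$ of entries, let $L_F$ be the set of inputs on which the machine eventually reaches an entry in $F$. Acceptance, halting and the use of one given instruction all have this form. The *Hankel rank* of a language $L$ is the real rank of the infinite matrix $(u,v)\mapsto \mathbf 1[uv\in L]$.

## 3 Random Turing Programs are finite automata

### 3.1 Results

**Theorem 3.1.** *Fix $m\ge2$ and $p\in(0,1)$. There is a constant $C=C(m,p)$ such that w.h.p. a random machine with halting rate $p$ has both of the following properties.*

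*(a) Every loop-free run visits each cell at most $C\ln k$ times.*

*(b) All loop-free runs together have at most $k^C$ distinct crossing sequences.*

Call a machine with these two properties *typical*.

**Corollary 3.2.** *Let a typical machine and a set $F$ of entries be given.*

*(a) The language $L_F$ is regular and has Hankel rank at most $k^C+1$.*

*(b) Suppose the tape is $\cdots uuu\,x\,vvv\cdots$, with $u,x,v$ nonempty and the head in $x$. If the computation ever reaches an entry in $F$, it does so within*
$$C\ln k\cdot\big(|x|+k^C(|u|+|v|)\big)$$
*steps.*

Part (b) makes halting decidable, so a typical machine is not universal under any computable encoding, even with a periodic background. By part (a), it cannot test two consecutive strings for equality. Nor can it check a sum $a+b=c$ when the three numbers are written one after another.

The logarithm in Theorem 3.1 is the correct order.

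**Proposition 3.3.** *For fixed $m$ and $p$, w.h.p. some loop-free run visits a cell $\Omega(\log k)$ times.*

### 3.2 Overview of the proof

Consider an adversary who wants a long run inside a region of the tape. The adversary has $m$ choices for each initial symbol, and $k$ choices of state for each arrival of the head. Each entry used for the first time is non-final with probability $1-p$. If no entry were used twice, a union bound would give roughly
$$p\cdot(\text{steps})\ \le\ \ln m\cdot(\text{cells})+\ln k\cdot(\text{arrivals}).$$
Long runs do reuse entries, and cycles in the table can make this inequality false. The proof repairs it in three stages.

First, we isolate a family of short cycles, called *special*. A run needs $\Omega(\log k)$ steps to leave one of them and reach any of them again. A cell swept by such a cycle holds a symbol dictated by a periodic word, so it gives the adversary no choice.

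Second, we prove the inequality for the remaining steps in windows of size $O(\log k)$. We sort the entries by how often the window uses them, apply the union bound at each level, and add the results.

Third, we cut a maximal interval of heavily visited cells into such windows. Summing shows that the interval contains only $O(\log k)$ steps outside special cycles, regardless of its length. It therefore contains only $O(1)$ sweeps.

The full proof is in Appendix A. The other statements are proved in Appendix B.

## 4 Length generalization: typical and worst-case machines

For a typical machine, inputs of polynomial length carry all the information needed at every length. This is true with or without a scratchpad.

**Theorem 4.1.** *Fix $m$ and $p$, and let $M$ be a typical machine with $k$ sufficiently large.*

*(a) Every entry that $M$ reaches on some input is reached on an input of length at most $k^C$, within $k^{C+1}$ steps. Hence a learner that records the instructions in the Turing Programs of these inputs can reproduce the Turing Program of every input.*

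*(b) Any language of Hankel rank at most $k^C+1$ that agrees with the language accepted by $M$ on all inputs of length at most $2k^C+1$ is equal to it. This applies to the language of every other typical machine with $k$ states.*

For comparison we record a standard fact, closely related to the results of [5].

**Proposition 4.2.** *Fix $m\ge2$. No computable function $g$ has the property that, for every $k$-state machine, every entry reached on some input is reached on an input of length at most $g(k)$.*

Two machines that differ only at one entry have identical Turing Programs on all inputs that do not reach it. So no learner, even with full scratchpads, can achieve a computable training length for all machines. For this measure of length generalization, the gap between the average and the worst case that Hou et al. asked about exceeds every computable function.

## 5 A random ensemble that is universal

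A constant halting rate is compatible with universality if the table is sampled differently. Modify Definition 2.1 so that each non-final entry *copies* the scanned symbol with probability $\varepsilon\in(0,1)$, and writes a uniform symbol otherwise. In this section $k$ is fixed and the alphabet grows.

**Proposition 5.1.** *Fix $k$, $p$ and $\varepsilon$. Let $N$ be a binary machine with at most $k$ states that never replaces a $1$ by a $0$. With probability $1-e^{-\Omega(m)}$, there are a symbol $a_0$ and a set $B\subseteq\Sigma\setminus\{a_0\}$ with the following property. Under the map $a_0\mapsto0$, $B\mapsto1$, the random machine simulates $N$ step for step on all tapes over $\{a_0\}\cup B$.*

Wang [15] showed that some non-erasing binary machine is universal. Thus, once $k$ exceeds an absolute constant, almost every machine in this ensemble is universal over the background $a_0$. A model that executes such a machine correctly on all tapes can execute every algorithm.

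## 6 Discussion and Limitations

Random transition tables are a natural way to ask for an arbitrary algorithm. With one tape, a fixed alphabet, many states and a constant halting rate, they almost never provide more than a finite automaton. A finite-state model can then match their accept and reject decisions at every length. A benchmark intended to test universality should therefore specify and justify its distribution of programs.

Theorem 3.1 is asymptotic and says nothing about the particular five-state machines in [1]. It does not conflict with the experiments there, since predicting one full configuration still requires copying a long tape. The learners in Section 4 are idealized, and we prove nothing about the training of transformers.

Our proof needs the halting rate. It does not cover machines with no final entries, or with a single final state among many, where $p\approx1/k$. It also does not cover several tapes or growing alphabets. In particular, we have not shown that the bias in Section 5 is necessary in that regime. The main open question is how quickly $p$ can decrease with $k$ before nonregular behavior becomes common.

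## A Proof of Theorem 3.1

Throughout, $k$ is large and
$$\ell=\ln k,\qquad \lambda=\ell^{2/3},\qquad \Lambda=\ell^{5/6},\qquad \gamma=\frac1{2\ln(2m)},\qquad K=1+\frac{2\ln m}{p}.$$
Implied constants may depend on $m$, $p$ and the constants $c,\tau$ introduced below. They never depend on the run.

### A.1 The state graph

Let $G$ be the directed multigraph on $Q$ with one edge for each non-final entry $(q,a)$, from $q$ to its next state. Each edge carries an *input* $a$, an *output* (the written symbol) and a *move*. A run traces a walk in $G$. Cycles are directed and have no repeated vertex. A cycle is *short* if its length is at most $\Lambda$.

**Lemma A.1.** *Let $H$ be a directed multigraph with $v$ vertices and $s$ edges. For each assignment $D$ of moves to its edges, let $\mathcal L_D$ be a set of at most $m^f$ assignments of inputs and outputs. The probability that $G$ contains a copy of $H$ with some moves $D$ and with symbols in $\mathcal L_D$ is at most*
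$$k^{v-s}\,m^{f-s}\,e^{-ps}.$$

*Proof.* There are at most $2^sk^vm^f$ choices of moves, states and symbols. A choice that describes a copy prescribes $s$ distinct entries. Each takes its prescribed value with probability $(1-p)/(2km)$. ∎

**Lemma A.2.** *Fix constants $c$ and $\tau$. W.h.p. the following hold.*

*(a) Distinct short cycles are vertex-disjoint. A walk that starts on a short cycle, leaves it by its first edge, and ends on a short cycle has length at least $\gamma\ell/2$.*

*(b) The union of any $c$ or fewer walks of total length at most $\tau\ell$ splits into $O(1)$ paths, called* arcs*, such that each walk is a concatenation of arcs. Arcs may be closed, and they meet only at endpoints.*

*Proof.* (a) A connected graph with more edges than vertices contains, ignoring orientations, a subdivided theta, figure-eight or barbell. Such a subgraph with $s$ edges has $s-1$ vertices and at most $3s^32^s$ oriented shapes. By Lemma A.1 with $f=2s$, one with $s\le\gamma\ell$ occurs with probability at most
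$$\sum_{s\le\gamma\ell}3s^3(2m)^s/k=k^{-1/2+o(1)}.$$

Now take two distinct short cycles that meet, or a walk as in (a) together with its one or two cycles. The union is connected, every vertex has an outgoing edge, and some vertex has two. So it has more edges than vertices, and w.h.p. more than $\gamma\ell$ edges. Since $2\Lambda\le\gamma\ell/2$, both claims follow.

(b) There are $k^{O(1)}$ choices for the starting states, lengths and input symbols of the walks. Fix one choice and reveal entries as they are used. A new edge *collides* if it ends at a starting state or at the end of an edge already revealed. This has conditional probability at most $(\tau\ell+c)/k$. Hence $h$ collisions occur with probability at most $(\tau\ell(\tau\ell+c)/k)^h$, which beats the union bound for a large constant $h$.

So w.h.p. every such union has at most $h$ more edges than vertices. At most $c$ vertices have in-degree zero, and at most $c$ have out-degree zero. Therefore only $O(1)$ vertices have in-degree or out-degree different from one, and only $O(1)$ edges meet them. Cut the union at these vertices and at the endpoints of the walks. ∎

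### A.2 Periodic motion

The *drift* $d$ of a cycle $\Gamma$ of length $\pi$ is the sum of its moves. Suppose $d\ne0$, and let the head follow $\Gamma$ forever in both directions of time, ignoring the tape. Every cell is visited, and at most once by each edge.

Consecutive visits to a cell $x$ are at most $\pi$ steps apart. Otherwise, between them, the head would be at $x+d$ ($\pi$ steps after the first) and at $x-d$ ($\pi$ steps before the second). It would then pass $x$ in between.

Let $\mathrm{in}_\Gamma(x)$ be the input at the first visit to $x$, and let $\mathrm{out}_\Gamma(x)$ be the output at the last. These are the two *words* of $\Gamma$. They are two-sided, have period $|d|\le\pi$, and are defined up to a shift. Call $\Gamma$ a *converter* if it is short, $d\neq0$, and at every visit other than the first the input equals the output of the previous visit.

**Lemma A.3.** *Suppose a loop-free run follows a short cycle $\Gamma$ of length $\pi$ during a time interval $J$. Then $J$ contains at most $2\pi$ visits to each cell. If $|J|\ge2\pi$, then $\Gamma$ is a converter. In that case, on the cells visited during $J$, the first symbols read agree with a shift of $\mathrm{in}_\Gamma$ outside an interval of at most $\pi$ cells. The same holds for the last symbols written and $\mathrm{out}_\Gamma$.*

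*Proof.* We may assume $|J|\ge2\pi$. If $d=0$, the configurations after one lap and after two laps coincide, which is excluded. So $d\neq0$, and each cell is visited at most $\pi$ times.

Up to a shift in time, every pair of consecutive visits of the infinite walk occurs within two laps. Hence $\Gamma$ is a converter.

If a cell is first visited in $J$ after the first lap, it was not visited in the preceding $\pi$ steps. That visit is therefore its first in the infinite walk. The exceptions are the cells visited in the first lap. Last visits are symmetric. ∎

Let $\mathcal W$ be the smallest shift-invariant set of two-sided words that contains all words with a period at most $\lambda$, and contains both words of a converter whenever it contains one. A cycle is *special* if it has length at most $\lambda$ or is a converter with its words in $\mathcal W$. An edge is special if it lies on a special cycle. Thus a special converter has both words in $\mathcal W$, and any other converter has neither.

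**Lemma A.4.** *W.h.p. every special cycle has length at most $K\lambda$. Consequently, every word in $\mathcal W$ has a period at most $K\lambda$.*

*Proof.* Suppose a special cycle $\Gamma$ is longer than $K\lambda$. Then there is a chain
$$y_0,\ \Gamma_1,\ y_1,\ \dots,\ \Gamma_j=\Gamma$$
in which $y_0$ has a period at most $\lambda$, one word of the converter $\Gamma_i$ is a shift of $y_{i-1}$, and $y_i$ is its other word. In a shortest such chain the $\Gamma_i$ are distinct and their lengths $\pi_i$ exceed $\lambda$. By Lemma A.2(a), we may assume they are disjoint.

There are at most $2m^\lambda$ choices of $y_0$. For each $i$, there are at most $2\pi_i$ choices of which word of $\Gamma_i$ matches $y_{i-1}$, and at which shift.

Fix these choices and the moves, and let $d_i$ be the drift of $\Gamma_i$. The word $y_{i-1}$ determines $|d_i|$ of the $2\pi_i$ symbols on $\Gamma_i$. The other word accounts for $|d_i|$ more. The converter condition matches the rest in $\pi_i-|d_i|$ equal pairs. So at most $\pi_i$ symbols are free.

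Apply Lemma A.1 with $v=s=f=\sum_i\pi_i>K\lambda$. The probability that a chain exists is at most
$$2m^\lambda e^{-pK\lambda/2}\sum_{j\ge1}\Big(\sum_{\pi>\lambda}2\pi e^{-p\pi/2}\Big)^{j}=o(1),$$
because $pK/2\ge\ln m$ and the inner sum tends to zero. ∎

### A.3 The inequality for one window

Fix a loop-free run and an interval $I$ of cells. Suppose the steps executed in $I$ are partitioned into time intervals called *segments*, each of one of two kinds:

- A *sweep* uses only special edges, and hence follows one special cycle.
- A *track* uses no special edge.

Each segment visits an interval of cells. A *contact* between two segments is a maximal interval of cells at which the later one is the next segment to visit after the earlier one.

With $n$ segments there are at most $3n$ contacts. To see this, process the segments in time order, and maintain the partition of the tape into maximal intervals with the same last visitor. A segment that meets $j$ of these intervals creates at most $j$ contacts. It replaces those $j$ intervals by at most three. The partition starts with one interval and always has at least one, so the numbers $j$ sum to at most $3n$.

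A *window* is a set of tracks. Its *complexity* is the number of its tracks plus the number of contacts involving them. It is *tame* if it has complexity at most $c$, has at most $\tau\ell$ steps, and lies in an interval of at most $\tau\ell$ cells.

A *strand* of a window is a maximal sequence of consecutive visits to one cell, all made by tracks of the window. It is *free* if neither the visit just before it nor the visit just after it is made by a sweep. A track is *free* if it is not immediately preceded in time by a sweep.

**Lemma A.5.** *Fix $c$ and $\tau$. W.h.p., every tame window, in every loop-free run and every such partition, satisfies*
$$ps\ \le\ \varphi\ln k+\psi\ln m+O(\Lambda),$$
*where $s$, $\varphi$ and $\psi$ are its numbers of steps, free tracks and free strands.*

*Proof.* Assume the conclusions of Lemmas A.2 and A.4.

**Step 1: multiplicities.** Let $U$ be the subgraph of $G$ used by the window, and let $\mu(e)$ be the number of uses of the edge $e$. The graph $U$ has $O(1)$ arcs, and $\mu$ is constant on each.

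Between two uses of $e$, a track traces a closed walk that contains a cycle through $e$. Since $e$ is not special, this cycle is longer than $\lambda$. Hence
$$\mu(e)\le c+\tau\ell/\lambda=O(\ell^{1/3}),$$
and the window consists of $O(\ell^{1/3})$ traversals of arcs. Similarly, if $e$ lies on no short cycle, then
$$\mu(e)\le\mu_0:=c+\tau\ell/\Lambda=O(\ell^{1/6}).$$

By Lemma A.2(a), each track has $O(1)$ maximal time intervals during which it follows a short cycle. It also passes through vertices of special cycles only $O(1)$ times.

**Step 2: symbols fixed by sweeps.** The two *ends* of a strand are the symbol read at its first visit and the symbol written at its last. An end *faces* a sweep if the neighboring visit is made by that sweep. Its cell then lies in one of at most $c$ contacts between tracks of the window and sweeps.

By Lemmas A.3 and A.4, the symbols handed over in such a contact agree with a word of $\mathcal W$ outside an *exceptional* interval of at most $2K\lambda$ cells. If the sweep lasts less than two laps, take all its cells to be exceptional. Call an end *pinned* if it faces a sweep, its cell is not exceptional, and its edge has $\mu\le\mu_0$.

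We claim that all but $O(\Lambda)$ of the ends facing sweeps are pinned. Exceptional cells account for $O(\lambda)$ ends. An end with $\mu>\mu_0$ occurs in one of $O(1)$ time intervals $J$ during which a track follows a short, non-special cycle $\Gamma$.

Fix $J$ and the contact, and suppose that the sweep comes first; the other case is symmetric. The relevant cells are those of the contact that the track visits for the first time during $J$. They form at most two intervals. If $|J|<2\Lambda$, there are $O(\Lambda)$ of them. Otherwise $\Gamma$ is a converter, so $\mathrm{in}_\Gamma\notin\mathcal W$.

Remove the exceptional interval and the interval excluded in Lemma A.3. On each of the $O(1)$ remaining intervals, a shift of $\mathrm{in}_\Gamma$ agrees with a word of $\mathcal W$. Two-sided words with periods $a$ and $b$ that agree on $a+b$ consecutive cells are equal [16]. So each remaining interval has fewer than $\Lambda+K\lambda$ cells, and the claim follows.

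In particular, at most $\psi+O(\Lambda)$ strands have no pinned end.

**Step 3: counting choices by level.** Each edge of $U$ has two *slots*, its input and its output. Consecutive visits in a strand *link* an occurrence of an output slot to an occurrence of an input slot. Linked slots hold the same symbol.

Order the slots by non-increasing multiplicity, breaking ties by first occurrence, with input before output. A slot is *leading* if none of its occurrences is pinned or is linked to an earlier slot.

For $r\ge1$, let $U_r$ be the subgraph formed by the edges with $\mu\ge r$. Let $s_r$ be its number of edges, $f_r$ its number of leading slots, and $v_r$ its number of vertices not on special cycles. Then
$$\sum_r s_r=s,\qquad \sum_r f_r\le s+\psi+O(\Lambda),\qquad \sum_r v_r\le s+\varphi. \tag{1}$$

The first identity is immediate. The second sum counts the occurrences of leading slots. A strand with $j$ visits has $j-1$ links and two ends. Each link contains at most one occurrence of a leading slot, and a pinned end contains none. So the strand contributes at most $j+1$, and at most $j$ if it has a pinned end. Step 2 now gives the bound.

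In the third sum, a vertex is counted as many times as the largest multiplicity of an incident edge. This is at most the number of times the vertex occurs in the tracks. A track with $j$ steps has $j+1$ vertex occurrences. Unless the track is free, its first vertex lies on a special cycle. This gives the last bound.

**Step 4: a union bound at each level.** We show that w.h.p. every nonempty level of every tame window satisfies
$$ps_r-(v_r-s_r)\ln k-(f_r-s_r)\ln m\ \le\ b_r, \tag{2}$$
where $b_r=O(\lambda)$ for $r\le\mu_0$ and $b_r=O(\ell^{1/3})$ for $r>\mu_0$.

Let $H$ be the union of $U_r$ and the special cycles that meet it, and let $z$ be the total length of these cycles. By Step 1 and Lemma A.4, $z=O(\lambda)$. The graph $H$ has $v_r+z$ vertices and $s_r+z$ edges. If $r>\mu_0$, every edge of $U_r$ lies on a short, non-special cycle. In that case $z=0$, and $U_r$ carries no pinned end.

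Number the cells relative to the interval containing the window. A *sketch* of the level records the following data, without naming any states:

1. The numbers $r$ and $f_r$, the endpoints and lengths of the arcs of $U$, and the sequence of arcs in each track, with the tracks in time order.
2. The starting cell of each track. For each arc, its net displacement and the leftmost and rightmost cells it visits, relative to its start.
3. The contacts between tracks of the window.
4. Only if $r\le\mu_0$: the contacts with sweeps, with their time order, exceptional intervals and periodic words. Also the lengths of the special cycles in $H$ and the places where they meet $U_r$.

Items 1–3 consist of $O(1)$ integers of size $O(\ell)$ and $O(\ell^{1/3})$ choices among $O(1)$ arcs. They have $\exp(O(\ell^{1/3}))$ possible values. Item 4 has $\exp(O(\lambda))$ possible values when we allow arbitrary words with a period at most $K\lambda$. The resulting set of possible sketches does not depend on the machine.

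A sketch determines the abstract graph $H$, the multiplicities, the order of the slots and the left side of (2). Fix a sketch and moves $D$ on $H$. Together they determine the cell of every step that uses an edge of $U_r$. The recorded ranges tell us whether any other traversal of an arc visits that cell. With the contacts, they therefore determine all links between slots of $U_r$, and all pinned ends on $U_r$ with their symbols.

Every slot that precedes a slot of $U_r$ also belongs to $U_r$. Hence the leading slots of $U_r$ are determined too.

If the data are inconsistent, or the number of leading slots is not $f_r$, let $\mathcal L_D$ be empty. Otherwise let $\mathcal L_D$ contain all symbol assignments on $H$ that respect these links and pinned ends. Every non-leading slot of $U_r$ is fixed by a pinned end or an earlier slot. Thus $|\mathcal L_D|\le m^{f_r+2z}$.

By Lemma A.1, a sketch that violates (2) is realized with probability at most
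$$k^{v_r-s_r}\,m^{f_r-s_r+z}\,e^{-ps_r}\ \le\ m^z e^{-b_r}.$$
With large enough constants in $b_r$, the sum over all sketches is $o(1)$. This proves (2).

Finally, sum (2) over the $O(\ell^{1/3})$ nonempty levels and apply (1). The errors total
$$O(\mu_0\lambda)+O(\ell^{1/3}\cdot\ell^{1/3})=O(\Lambda).\qquad∎$$

### A.4 From windows to whole runs

Set
$$V=\lceil10(\ln m)/p\rceil,\qquad w=\lceil10\ell/p\rceil,\qquad t=Vw,$$
and choose a constant $\tau$ with $t\le\tau\ell$. The constant $c$ is chosen below and depends only on $m$ and $p$. Assume the conclusions of Lemmas A.2, A.4 and A.5.

Fix a loop-free run. Call a cell *heavy* if it is visited more than $V$ times, and let $I$ be a maximal interval of heavy cells. Each arrival in $I$ either starts the run or follows a visit to one of the two neighboring cells. So there are at most $2V+1$ arrivals.

Let $A$ be the number of non-special steps executed in $I$. We will show that $A=O(\ell)$.

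**Cutting the run.** Take as sweeps the maximal time intervals of special steps in $I$. By Lemma A.2(a), two successive sweeps during one stay in $I$ are separated by at least $\gamma\ell/2$ non-special steps. Hence
$$\#\text{sweeps}\le2V+1+\frac{2A}{\gamma\ell}. \tag{3}$$

Divide the tape into blocks of $w$ cells. By averaging over the offset, we can arrange that at most $A/w$ of the $A$ steps move the head between blocks. In each block, list those of the $A$ steps executed there in time order. Split the list into consecutive groups of $t$, the last possibly smaller. Take as tracks the maximal time intervals inside one group. Each group is then a window.

**Free tracks.** A free track begins a stay in $I$, follows a move between blocks, or follows the last step of a full group. Summing over all windows,
$$\sum\varphi\le2V+1+A/w+A/t. \tag{4}$$

**Free strands.** Consider a cell of $I$ in a block with $g\ge1$ windows. Two successive strands of one window at this cell are separated only by visits from sweeps. So a window has at most one free strand there, and has none if any of its strands there faces a sweep.

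The cell therefore has at most $g$ free strands. It has at most $g-1$ if some sweep visits it. A cell of $I$ that no sweep visits receives more than $V$ non-special steps, so there are at most $A/V$ such cells. The numbers $g-1$ sum over the blocks to at most $A/t$. Hence
$$\sum\psi\le wA/t+A/V=2A/V. \tag{5}$$

**Windows that are not tame.** Each sweep immediately precedes at most one track. By (3) and (4), the number of segments satisfies
$$n\le C_1(1+A/\ell),$$
where $C_1$ depends only on $m$ and $p$. There are at most $3n$ contacts, so the complexities of all windows sum to at most $7n$.

Choose $c=\lceil70C_1\tau\rceil$. At most $7n/c$ windows are not tame. Together they contain at most $7nt/c\le(\ell+A)/10$ steps.

**Summation.** Add Lemma A.5 over the tame windows, of which there are at most $n$. Using (4) and (5),
$$p\Big(A-\frac{\ell+A}{10}\Big)\le\ell\Big(2V+1+\frac Aw+\frac At\Big)+\frac{2A\ln m}{V}+O(n\Lambda).$$
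The terms $\ell A/w$, $\ell A/t$ and $A(\ln m)/V$ are each at most $pA/10$. Also $n\Lambda=o(\ell+A)$. Thus $pA/2\le O(\ell)+o(A)$, and $A=O(\ell)$.

By (3), $I$ contains $O(1)$ sweeps. It therefore also contains $O(1)$ maximal time intervals of non-special steps.

**Part (a).** By Lemmas A.3 and A.4, each sweep visits a cell at most $2K\lambda$ times. So a heavy cell has at most $A+O(\lambda)=O(\ell)$ visits. Every other cell has at most $V$.

**Part (b).** If one of the two cells at a boundary is not heavy, the crossing sequence has at most $2V+1$ terms. This gives $k^{O(1)}$ possibilities.

Otherwise both cells lie in one interval $I$ as above. All crossing steps then belong to $O(1)$ sweeps and maximal non-special time intervals. In each of these, consider the walk from its first crossing step to its last. This walk in $G$ determines which of its steps cross the boundary, and hence determines its part of the crossing sequence.

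In a non-special interval the walk has length $O(\ell)$. It is specified by its starting state and its inputs, giving $k\,m^{O(\ell)}=k^{O(1)}$ possibilities.

In a sweep the walk is specified by its first edge and its length. If the cycle has length $\pi\le K\lambda$ and zero drift, the walk lasts less than two laps. If the drift is nonzero, it lasts at most $\pi+2$ laps, since it ends at the boundary where it began. Again there are $k^{O(1)}$ possibilities.

Concatenating $O(1)$ such parts gives $k^{O(1)}$ crossing sequences in total. This completes the proof of Theorem 3.1. ∎

## B Remaining proofs

We use the splicing principle of [12]. Consider two runs that start to the left of marked boundaries and stop on first reaching an entry in $F$. Suppose they have the same crossing sequence at these boundaries. Join the left part of the first initial configuration to the right part of the second. The resulting computation also reaches $F$, with the same crossing sequence. It performs the first run's steps on the left and the second run's steps on the right.

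A run that stops on first reaching $F$ is loop-free, so Theorem 3.1 applies to it.

**Proof of Corollary 3.2.** (a) Classify the pairs $(u,v)$ with $u$ nonempty and $uv\in L_F$ by the crossing sequence after $u$. By splicing, each class is a product set. There are at most $k^C$ classes, and the empty row adds at most one to the rank. A zero-one matrix of finite rank has finitely many distinct rows. So $L_F$ is regular by the Myhill–Nerode theorem.

(b) Consider the boundaries just before the successive copies of $v$. They all have the same initial tape to their right. Suppose two of them had the same nonempty crossing sequence. Splicing would give a shorter run to $F$ from the same configuration, contradicting determinism. So the run enters at most $k^C$ copies of $v$, and symmetrically at most $k^C$ copies of $u$. Now apply Theorem 3.1(a). ∎

**Proof of Proposition 3.3.** Let
$$j=\Big\lfloor \frac{\ln k}{4\ln(4/(1-p))}\Big\rfloor.$$
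Make $\lfloor\sqrt k\rfloor$ trials. Each starts in a previously unseen state and reveals entries as it runs. A trial succeeds if, for $j$ steps, the head moves alternately right and left and always enters an unseen state. Stop a trial at its first failure.

Fewer than $k/2$ states are ever seen. Each step therefore continues the trial with conditional probability at least $(1-p)/4$, and each trial succeeds with conditional probability at least $k^{-1/4}$. W.h.p. some trial succeeds. Its run is loop-free and visits its first cell at least $j/2$ times. ∎

**Proof of Theorem 4.1.** (a) Let $x$ be a shortest input that reaches the entry $e$. The crossing sequences after the nonempty prefixes of $x$ are distinct, since otherwise splicing would give a shorter input. So $|x|\le k^C$. Corollary 3.2(b), with a blank background, bounds the time by $3Ck^C\ln k<k^{C+1}$.

(b) We use the standard rank argument [17]. The difference $\Delta$ of the two indicator functions has Hankel rank $R\le2k^C+2$. Consider the span of the rows indexed by words of length at most $j$. If this span fails to grow at some $j$, it never grows again. Hence the rows indexed by words shorter than $R$ span all rows. These rows vanish in the column of the empty word, so that whole column vanishes and $\Delta=0$. ∎

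**Proof of Proposition 4.2.** Given a machine $N$, construct a machine that counts the leading ones of its input, say $n$, and simulates $n$ steps of $N$ on a blank tape. Let it reach a designated entry exactly when $N$ halts within those steps. If the constructed machine has $k$ states, the stated property implies that $N$ either halts within $g(k)$ steps or never halts. This would decide the halting problem. ∎

**Proof of Proposition 5.1.** Identify the states of $N$ with a subset of $Q$. Split $\Sigma$ into halves $\Sigma_0$ and $\Sigma_1$. Say that an entry *mimics* an entry of $N$ if both are final, or if both are non-final with the same move and next state.

Let $B$ contain those $b\in\Sigma_1$ for which, for every state $q$ of $N$, the entry $(q,b)$ mimics $(q,1)$ and copies $b$ if it is non-final. These events are independent over $b$. Each has probability at least
$$\beta=\min\{p,\ (1-p)\varepsilon/(2k)\}^k.$$
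By a Chernoff bound, $|B|\ge\beta m/8$ with probability $1-e^{-\Omega(m)}$.

Condition on such a set $B$. Call $a\in\Sigma_0$ suitable if every $(q,a)$ mimics $(q,0)$, writes $a$ where $N$ writes $0$, and writes a symbol of $B$ where $N$ writes $1$. These events are independent over $a$, with probability bounded below by a positive constant. With probability $1-e^{-\Omega(m)}$, some $a_0$ is suitable. The simulation follows by induction on the number of steps. ∎
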